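# The Limiting Mean of Multiple Response Learning Automata with Arbitrary Positive Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Economides computed the limiting mean of the linear multiple response automaton under a balance condition that ties its rates to the unknown environment. We remove this condition. Consider $K$ actions, arbitrary positive rates and any step size $\theta\in(0,1]$, and let $B$ be the smallest mean penalty rate. In a stationary environment, the limiting mean lies within total variation distance $\min\{1,11(K-1)\theta/B\}$ of an explicit Perron vector. If the imbalance $\sigma$ is at most $B/2$, the distance is at most $8(\sigma/B)\min\{1,\theta/B\}$. The distance is zero exactly when the balance condition holds. For $B$ below an absolute constant, both bounds give the worst case up to an absolute factor, for every $K$ and $\theta$. When a single action has the largest mean reward rate, a third bound of order $\theta$ holds uniformly as the penalty rates are scaled to zero.**

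## I. Introduction

A learning automaton chooses among finitely many actions and revises their probabilities after each response of a random environment [8]. When penalties keep these probabilities fluctuating forever, long-run performance is determined by their limiting mean. This mean is usually hard to find, because the equation for each moment involves the next one.

Norman [9] developed the ergodic theory of distance diminishing models and their approximation by a differential equation for small steps. Lakshmivarahan [7] applied this theory to ergodic reward-penalty schemes. Oommen and Thathachar [10] characterized the schemes whose mean evolves like the distribution of an ergodic Markov chain. Economides [6] introduced automata with a separate rate for each response. His main result, Theorem 2 of [6], gives ergodicity and the limiting mean when the expected rate is the same for all actions. We call this hypothesis the *balance condition*. He left open how to choose rates that satisfy it.

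Without balance, the closest quantitative results we know come from stochastic approximation. For a smooth recursion with a globally attracting, exponentially stable equilibrium, Allmeier and Gast [1] show that the bias is at most $C\theta$ for $\theta\le\theta_0$, and they identify the first-order term. Their $C$ and $\theta_0$ depend on the model. For an automaton, this does not say how the error grows with the number of actions. Nor does it cover vanishing penalties, where every vertex of the simplex becomes an equilibrium. The recent steady-state theory of Zhang and Xie [12] assumes a contractive mean operator. Armstrong [2] studies a proportional penalty rule and gives an explicit fixed-step bound for two actions, where that rule is balanced.

Here we approximate the limiting mean for all positive rates and all step sizes, with numerical constants. The formula of [6] is precisely the case of zero error. For small mean penalty rate $B$, we prove that the worst-case error has exact order $\min\{1,K\theta/B\}$, and that the dependence on $K$ disappears near balance.

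Several ingredients are borrowed. Ergodicity itself is classical in nature [5], [9], and we prove it only for completeness. The mean motion is a normalized linear flow, whose description by left and right Perron vectors is standard in mutation-selection theory [3]; see [4] for related algorithms with decreasing steps. Logarithmic test functions under a stationary law are a standard tool in the theory of stochastic persistence [11]. Our contribution is the uniform error bounds and the matching lower bounds.

## II. Multiple Response Automata with Arbitrary Rates

There are $K\ge2$ actions. At time $n$, action $i$ is selected with probability $P_i(n)$. The environment then returns reward response $r\in\{1,\dots,R\}$ with probability $d_i^r>0$, or penalty response $p\in\{1,\dots,P\}$ with probability $c_i^p>0$. The Q-MRL algorithm of [6] updates the row vector $\mathbf P(n)$ by

$$\mathbf P(n+1)=\mathbf P(n)+\theta s\,[v-\mathbf P(n)],\qquad 0<\theta\le1, \tag{1}$$

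where

$$(s,v)=\begin{cases}(\alpha_i^r,\ e_i)&\text{after reward response } r,\\[2pt] \big(\beta_i^p,\ (\mathbf 1-e_i)/(K-1)\big)&\text{after penalty response } p.\end{cases}$$

Here $e_i$ is the $i$th unit vector. Throughout, the rates $\alpha_i^r,\beta_i^p$ are arbitrary numbers in $(0,1)$.

Define the mean reward, penalty and total rates

$$A_i=\sum_r\alpha_i^rd_i^r,\qquad B_i=\sum_p\beta_i^pc_i^p,\qquad S_i=A_i+B_i<1,$$

and put

$$B=\min_iB_i,\qquad L=\frac{\max_iB_i}{B},\qquad b_i=\frac{B_i}{K-1},\qquad b=\frac B{K-1}.$$

The *imbalance* is $\sigma=\max_iS_i-\min_iS_i$, and the balance condition is $\sigma=0$. Each $S_i$ averages the rates of action $i$ with unknown weights. Balance in every environment would therefore force all rates to be equal.

Let $M$ be the matrix with $M_{ii}=A_i$ and $M_{ij}=b_i$ for $j\ne i$, and let $J(x)=\sum_ib_ix_i$. Given $\mathbf P(n)=x$,

$$E[sv\mid x]=xM,\qquad E[s\mid x]=x\cdot S,\qquad (xM)_j=(A_j-b_j)x_j+J(x). \tag{2}$$

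Let $\lambda$ be the unique number greater than $\max_i(A_i-b_i)$ such that

$$\sum_{i=1}^K\frac{b_i}{\lambda-A_i+b_i}=1,$$

and set

$$g_i=\lambda-A_i+b_i,\qquad \pi_i=\frac{1/g_i}{\sum_j1/g_j},\qquad h_i=\frac{b_i}{g_i},\qquad J_*=J(\pi). \tag{3}$$

Both $\pi$ and $h$ are positive probability vectors, and $g_i\pi_i=J_*$ for every $i$. Substitution gives $\pi M=\lambda\pi$ and $Mh=\lambda h$. Thus they are the Perron vectors of $M$, and $\lambda=\pi\cdot S<1$. Since $h_i\le1$, we also have $\lambda\ge A_i$ for all $i$. Consequently,

$$b\le J(x)\le Lb,\qquad J_*\le g_i\le2,\qquad g_i\ge\Delta_i:=\max_jA_j-A_i. \tag{4}$$

If $\sigma=0$, then $\lambda=S_i$ and $g_i=Kb_i$. In that case $\pi_i=B_i^{-1}/\sum_jB_j^{-1}$, which is the formula of [6].

## III. Limiting Behavior

We first establish ergodicity. We then bound the distance between the limiting mean and $\pi$, show that the first two bounds are sharp, and deduce conditions for expediency. Distances are measured in total variation, $\|x-y\|=\frac12\sum_i|x_i-y_i|$.

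**Theorem 1:** The process $\mathbf P(n)$ has a unique stationary law and converges to it in distribution from every initial state. The vector $E[\mathbf P(n)]$ converges geometrically to the stationary mean $m$.

*Proof:* Let $s_0$ and $s_1$ be the smallest and largest rates, and let $q=1-\theta s_0$. From any state, the next two steps penalize two different actions with probability at least some $p_0>0$. Every coordinate is then at least $\delta=(1-s_1)\theta s_0/(K-1)$.

Couple two copies in rounds. A round begins with two independent steps, and it fails if the copies are then more than $1-\delta$ apart. Otherwise, couple their actions maximally and give equal actions the same response. The round fails when the actions first differ.

After $k$ agreeing steps, the distance is at most $(1-\delta)q^k$. This distance is also the probability of disagreement at the next step. A round therefore lasts forever with probability at least $p_0^2\prod_{k\ge0}(1-(1-\delta)q^k)>0$, and it fails after exactly $k$ agreeing steps with probability at most $q^k$.

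Hence the starting time $T$ of the last round has an exponential tail, uniformly in the initial states. The expected distance at time $n$ is at most $\Pr[T>n/2]+q^{n/2-2}$. The chain is Feller on a compact set, so it has a stationary law. Starting one copy from that law proves all the assertions. □

The main result is the following.

**Theorem 2:** For all rates in $(0,1)$ and all $\theta\in(0,1]$, the limiting mean $m$ and the vector $\pi$ of (3) satisfy the following.

(a) If $\sigma\le B/2$, then

$$\|m-\pi\|\le\frac{8\sigma}{B}\min\Big\{1,\frac\theta B\Big\}.$$

(b) With no restriction on $\sigma$,

$$m_i\ge\Big(1-\frac{11(K-1)\theta}{B}\Big)\pi_i\quad\forall i,\qquad\text{and hence}\qquad\|m-\pi\|\le\frac{11(K-1)\theta}B .$$

(c) With no restriction on $\sigma$,

$$\sum_ig_i|m_i-\pi_i|\le44KL\theta .$$

In particular, if the largest $A_i$ exceeds all the others by at least $\Delta>0$, then $\|m-\pi\|\le44KL\theta/\Delta$.

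(d) $m=\pi$ if and only if $\sigma=0$.

From now on, $x$ has the stationary law and $x'$ is its successor under (1). Thus $E[F(x')-F(x)]=0$ for every bounded measurable $F$. For a set $I$ of actions, write $x_I=\sum_{i\in I}x_i$. Define

$$\rho=\lambda-x\cdot S=\sum_ig_ix_i-KJ(x),\qquad\bar\rho=E\rho=(\pi-m)\cdot S. \tag{5}$$

The proof uses two inequalities in place of the moment equations.

**Lemma 1:** With $h_{\max}=\max_ih_i$,

$$\bar\rho\ \ge\ \frac{\theta}{2h_{\max}^2}E\big[s^2(h\cdot v-h\cdot x)^2\big]\ \ge\ 0 .$$

*Proof:* Put $H=h\cdot x$ and $H'=h\cdot x'$. By (2), $E[H'-H\mid x]=\theta\rho H$. Both $H$ and $H'$ lie in $[\min_ih_i,h_{\max}]$, so Taylor's formula gives

$$\log H'-\log H\le\frac{H'-H}{H}-\frac{(H'-H)^2}{2h_{\max}^2}.$$

The left side has mean zero. □

**Lemma 2:** Let $\theta\le1/2$. For every set $I$ of actions,

$$(1+\theta)\,E\frac{(xM)_I}{x_I+\theta}\le\lambda-\bar\rho+2\theta\,(mM)_{I^c}. \tag{6}$$

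If $I$ is nonempty and $g_i=g$ for all $i\in I$, then

$$E\frac{|I|J(x)-\theta}{x_I+\theta}\le g-\bar\rho+2\theta. \tag{7}$$

*Proof:* We have $x_I'-x_I=\theta s[v_I(1-x_I)-v_{I^c}x_I]$ and $(1-\theta)x_I\le x'_I\le x_I+\theta$. For $\delta>0$, therefore,

$$\log\frac{x_I'+\delta}{x_I+\delta}\ge\frac{x_I'-x_I}{x_I'+\delta}\ge\frac{\theta sv_I(1-x_I)}{x_I+\theta+\delta}-\frac{\theta sv_{I^c}}{1-\theta}.$$

Take expectations, use (2), and let $\delta\to0$. This yields

$$E\frac{(1-x_I)(xM)_I}{x_I+\theta}\le(1+2\theta)(mM)_{I^c}.$$

Adding $(mM)_I$ to both sides gives (6), since the entries of $mM$ sum to $m\cdot S=\lambda-\bar\rho$.

For (7), drop the factor $1+\theta$ in (6) and use $(mM)_{I^c}\le1$. Since $\lambda-g\le1$, equation (2) gives

$$(xM)_I=(\lambda-g)x_I+|I|J(x)\ge(\lambda-g)(x_I+\theta)+|I|J(x)-\theta,$$

and (7) follows. □

*Proof of Theorem 2:*

*Part (a).* Put $\xi=x-\pi$, $Q=M-\operatorname{diag}(S)$ and $\mathcal F=[-\frac12,\frac12]^K$. Let

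$$D=\|m-\pi\|=\max_{f\in\mathcal F}E[\xi\cdot f],\qquad W^2=\max_{f\in\mathcal F}E(\xi\cdot f)^2\le1.$$

The entries of $\xi$ sum to zero. So if the entries of a vector $y$ lie in an interval of length $\ell$, then

$$|E[\xi\cdot y]|\le\ell D,\qquad E(\xi\cdot y)^2\le\ell^2W^2. \tag{8}$$

For $f\in\mathcal F$, let $\tilde f_i=(S_i-\lambda)f_i$. By (2) and $\pi M=\lambda\pi$,

$$\theta^{-1}E[(x'-x)\cdot f\mid x]=\xi\cdot Qf+\xi\cdot\tilde f-(\xi\cdot S)(x\cdot f). \tag{9}$$

The bounds (8) apply to $\tilde f$ and $S$ with $\ell=\sigma$, and $|x\cdot f|\le1/2$. For small $t>0$, the matrix $\mathrm{Id}+tQ$ is stochastic and all its entries are at least $tb$. Hence (8) applies to $f+tQf$ with $\ell=1-tKb\le1-tB$.

Choose $f$ attaining $W$. By the Cauchy–Schwarz inequality,

$$E[(\xi\cdot f)(\xi\cdot Qf)]=t^{-1}\Big(E\big[(\xi\cdot f)\,(\xi\cdot(f+tQf))\big]-W^2\Big)\le-BW^2 .$$

Now use stationarity of $(\xi\cdot f)^2$, together with (9) and $|(x'-x)\cdot f|\le\theta$. We obtain

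$$0\le2\theta\big(-B+\tfrac32\sigma\big)W^2+\theta^2 .$$

Since $B-\frac32\sigma\ge B/4$, it follows that

$$W^2\le\min\{1,2\theta/B\}. \tag{10}$$

Next choose $f$ attaining $D$. The same argument gives $E[\xi\cdot Qf]\le-BD$. Take expectations in (9) and write $x\cdot f=\pi\cdot f+\xi\cdot f$. Then

$$0\le-BD+\sigma D+\tfrac12\sigma D+\sigma W^2 .$$

Thus $D\le4\sigma W^2/B$, and (10) proves (a).

*Part (b).* Put $\kappa=\theta/b$, and suppose for now that $\kappa\le1$ and $\theta\le1/2$. Define

$$t_j=\frac{g_j(x_j+\theta)}{J(x)},\qquad\varphi=1-\frac\theta{J(x)}\in[1-\kappa,1],\qquad u=E\frac1{J(x)} .$$

Inequality (7) with $I=\{j\}$ reads

$$E[\varphi/t_j]\le1+\frac{2\theta-\bar\rho}{g_j}. \tag{11}$$

Since $\varphi/t\ge\varphi(2-t)\ge2\varphi-t$ for $t>0$, we deduce

$$Et_j\ge1-2\theta u-\frac{2\theta-\bar\rho}{g_j}. \tag{12}$$

The averages of the $t_j$ against both Perron vectors can be computed exactly. Using $h_jg_j=b_j$, $\pi_jg_j=J_*$ and $\sum_jb_j\le2$, we find

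$$\sum_jh_jEt_j=1+\theta u\sum_jb_j\le1+2\theta u,\qquad\sum_j\pi_jEt_j=(1+K\theta)J_*u. \tag{13}$$

Let $y_j=Et_j-1+2\theta u+2\theta/J_*$. These numbers are nonnegative by (12), (4) and Lemma 1. Also $\pi_j=h_jJ_*/b_j\le h_jJ_*/b$. We may therefore compare the two averages:

$$J_*u-1\le\sum_j\pi_jy_j\le\frac{J_*}b\sum_jh_jy_j\le\kappa(4J_*u+2).$$

Assertion (b) is trivial for $\kappa\ge1/11$. Assume $\kappa<1/11$, which also ensures $\theta\le1/2$. The last display and (11) give

$$J_*u\le\frac{1+2\kappa}{1-4\kappa},\qquad E[1/t_j]\le\frac{1+2\kappa}{1-\kappa}.$$

The three random variables $x_j+\theta$, $1/t_j$ and $J_*/J(x)$ have constant product $\pi_j$. Hölder's inequality, applied to their cube roots, shows that the product of their means is at least $\pi_j$. Hence

$$m_j+\theta\ge\frac{(1-\kappa)(1-4\kappa)}{(1+2\kappa)^2}\,\pi_j\ge(1-9\kappa)\pi_j .$$

Finally, $\theta=\kappa b\le\kappa g_j\pi_j\le2\kappa\pi_j$, so $m_j\ge(1-11\kappa)\pi_j$. Summing the positive parts of $\pi_j-m_j$ gives $\|m-\pi\|\le11\kappa$.

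*Part (c).* We first show that

$$\bar\rho\le11KL\theta. \tag{14}$$

Since $\bar\rho\le1$, we may assume $\theta\le1/4$.

Suppose $\kappa\le1$. Average (12) against $h$ and use (13) to get

$$(\bar\rho-2\theta)\sum_j\frac{h_j}{g_j}\le4\theta u\le4\kappa .$$

By Jensen's inequality, $\sum_jh_j/g_j\ge1/\sum_jb_j\ge1/(KLb)$. Thus $\bar\rho\le2\theta+4KL\theta$, which implies (14).

Suppose instead that $\kappa>1$. Put

$$f_i=\frac{4\theta}{4\theta+\Delta_i}\in[2\theta,1],\qquad U=f\cdot x,\qquad N=\sum_i\frac{x_i}{f_i}-\frac1U=\sum_i\frac{x_i}{f_i}\Big(\frac{f_i}U-1\Big)^2 .$$

Let $y=f\cdot v/U-1\ge-1$. One step multiplies $U$ by $1+\theta sy$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $s^2\le s$, stationarity of $\log U$ gives

$$E[s(y-\theta y^2)]\le0 .$$

We bound the contributions of rewards and penalties separately, given $x$. Because $A_i$ equals a constant minus $4\theta/f_i$, we have $\sum_ix_iA_i(f_i/U-1)=4\theta N$. Also $\sum_ix_iA_i(f_i/U-1)^2\le N$. So rewards contribute at least $3\theta N$.

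For a penalty, $0\le y+1\le1/(2\theta)$, and hence

$$y-\theta y^2\ge y-\theta(y+1)^2-\theta\ge\tfrac12(y+1)-\tfrac54 .$$

As $\max_jf_j=1$, penalties contribute at least

$$\frac1{2U}\sum_ix_ib_i\sum_{j\ne i}f_j-\frac54LB\ \ge\ \frac b2\Big(\frac1U-1\Big)-\frac54LB .$$

Since $3\theta\ge b/2$, we conclude that $E[N+1/U-1]\le5LB/(2b)\le5KL/2$. Now $\sum_i\Delta_ix_i=4\theta(N+1/U-1)$, so $\sum_i\Delta_im_i\le10KL\theta$. Moreover, $\lambda\le\max_iA_i+LB$ and $LB<KL\theta$. Therefore

$$\bar\rho\le\sum_i\Delta_im_i+LB\le11KL\theta,$$

which completes the proof of (14).

By (b), $m=(1-\eta)\pi+\eta\tilde m$ for some probability vector $\tilde m$, where $\eta=\min\{1,11\kappa\}$. With (4), this gives

$$g_j(m_j-\pi_j)\ge-\eta J_*\ge-11L\theta,\qquad J(m)-J_*\le\eta Lb\le11L\theta .$$

By (5) and (14),

$$\sum_jg_j(m_j-\pi_j)=\bar\rho+K(J(m)-J_*)\le22KL\theta .$$

The negative parts of the terms sum to at most $11KL\theta$, so their absolute values sum to at most $44KL\theta$. If action $i$ maximizes $A_i$ with margin $\Delta$, then $g_j\ge\Delta$ for $j\ne i$. The last assertion of (c) follows from $\|m-\pi\|\le\sum_{j\ne i}|m_j-\pi_j|$.

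*Part (d).* If $\sigma=0$, apply (a). Conversely, $m=\pi$ gives $\bar\rho=0$, so $h\cdot v=h\cdot x$ almost surely by Lemma 1. By the proof of Theorem 1, with positive probability all coordinates of $x$ are positive. At such a state, every value $v=e_i$ has positive probability. Hence $h$ is constant, and $S=M\mathbf 1=\lambda\mathbf 1$. □

The factor $K$ appears in (b) but not in (a). The next theorem shows that both bounds have the correct order in all their parameters.

**Theorem 3:** There are absolute constants $c,B_0>0$ such that the following holds for all $K\ge2$, $0<B\le B_0$ and $0<\theta\le1$.

(a) For each $\sigma\in(0,B/2]$, there are an environment and rates with all $B_i=B$ and imbalance $\sigma$ for which

$$\|m-\pi\|\ge\frac{c\,\sigma}B\min\Big\{1,\frac\theta B\Big\}.$$

(b) There are an environment and rates with all $B_i=B$ for which

$$\|m-\pi\|\ge c\min\Big\{1,\frac{(K-1)\theta}B\Big\}.$$

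*Proof:* Let $\varepsilon$ be a sufficiently small absolute constant. It is enough to treat the range

$$B\le\varepsilon,\qquad\theta\le\varepsilon B/2. \tag{15}$$

Indeed, take $B_0=\varepsilon^3/2$ and suppose $\theta>\varepsilon B/2$. Put

$$\theta'=\sqrt{\varepsilon B\theta/2}<\theta,\qquad B'=B\theta/\theta',\qquad\sigma'=\sigma\theta/\theta' .$$

Then $B'\le\varepsilon$, $\theta'=\varepsilon B'/2$ and $\sigma'/B'=\sigma/B$. Take an example for the primed parameters, multiply its rates by $\theta'/\theta$, and run it with step size $\theta$. Neither the process nor $\pi$ changes. This proves the claim with $c$ replaced by $c\varepsilon/2$.

Assume (15), and write $D=\|m-\pi\|$. Both examples use

$$R=P=1,\qquad d_i=c_i=\tfrac12,\qquad\beta_i=2B,\qquad\alpha_i=2A_i,\qquad\tfrac14\le A_i<\tfrac12 .$$

Then $J(x)\equiv b$ and $h=\pi$. Suppose that $h_i=h_{\max}$ on a set $I_1$ and $h_i=h''$ on a disjoint set $I_2$. Keep only rewards in Lemma 1, and use $\sum_ix_i(h_i-h\cdot x)^2=\sum_{i<j}x_ix_j(h_i-h_j)^2$. This gives

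$$\bar\rho\ge\frac\theta{16}\Big(1-\frac{h''}{h_{\max}}\Big)^2E[x_{I_1}x_{I_2}]. \tag{16}$$

*Part (a).* Split the actions into sets $I_1,I_2$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Take $A_i=1/4+\sigma$ on $I_1$ and $A_i=1/4$ on $I_2$. The corresponding values of $g_i$ are $g$ and $g+\sigma$ for some $g$.

The equation $\sum_ib/g_i=1$ gives $g\le Kb\le2B$. Hence both sets have $\pi$-mass at least $1/5$, and

$$1-\frac{h''}{h_{\max}}=\frac\sigma{g+\sigma}\ge\frac{\sigma}{3B}.$$

By (10), $E(x_{I_1}-\pi_{I_1})^2\le\varepsilon$, so $E[x_{I_1}x_{I_2}]\ge4/25-\sqrt\varepsilon\ge1/10$. Now (5) and (16) yield

$$\sigma D\ge\bar\rho\ge\frac{\theta\sigma^2}{1440B^2}.$$

*Part (b).* We use two small groups of nearly equally good actions. Put

$$n=\Big\lceil\frac\theta{\varepsilon b}\Big\rceil\le\lfloor K/2\rfloor,\qquad\mu=nb\le\varepsilon,\qquad k=\frac\theta\mu .$$

Then $\theta\le k\le\varepsilon$ and $k\ge\min\{\theta/b,\varepsilon/2\}$. It suffices to bound $D/k$ below by an absolute constant, so we may assume $D\le k$. All constants in $O(\cdot)$ below are absolute and independent of $\varepsilon$.

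Choose disjoint sets $I_1,I_2$ of $n$ actions each, and let $I_3$ contain the rest. Give each action of $I_3$ the mass $\pi_j=4b$, for a total of $z\le4\varepsilon$. Spread the masses $p_1=2(1-z)/3$ and $p_2=(1-z)/3$ evenly over $I_1$ and $I_2$. Set $A_j=1/2-b/\pi_j$. This $\pi$ is then the vector (3), with $\lambda=1/2-b$ and $g_j=b/\pi_j$. Write

$$Y_l=x_{I_l}\ (l=1,2),\qquad Y=Y_1+Y_2,\qquad Z=1-Y,$$

$$\zeta=Z-z,\qquad r=\mu\Big(\frac{Y_1}{p_1}+\frac{Y_2}{p_2}-2\Big).$$

By (2) and (5),

$$(xM)_{I_1\cup I_2}=\lambda Y-r,\qquad\rho=r+\zeta/4. \tag{17}$$

We have $|Er|=O(\mu D)=O(\theta)$. Our aim is to show that $|Er|$ is at least a constant times $\theta$.

Let $T_l=(Y_l+\theta)/p_l$. Inequality (7) gives $E[1/T_l]\le1+O(k)$, and $D\le k$ gives $ET_l\le1+O(k)$. Adding these, we get $E[(T_l-1)^2/T_l]=O(k)$. As $T_l$ is bounded, $E(Y_l-p_l)^2=O(k)$. In particular, $E[Y_1Y_2]\ge1/10$. Using (16) with $h''=h_{\max}/2$, we obtain

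$$\bar\rho\ge\theta/640,\qquad Er^2=O(\mu\theta). \tag{18}$$

Stationarity of $Y$ and (17) give $Er=E[Y\rho]=(1-z)\bar\rho-E[\zeta\rho]$. Therefore

$$\tfrac14E\zeta^2=E[\zeta\rho]-E[\zeta r]\le\bar\rho+|Er|+\tfrac18E\zeta^2+2Er^2 .$$

By (18), $E\zeta^2=O(\bar\rho)$. The Cauchy–Schwarz inequality and (18) then give

$$E|\zeta r|=O(\sqrt\varepsilon\,\bar\rho). \tag{19}$$

Now apply (6) to $I_1\cup I_2$. Since $(1+\theta)Y/(Y+\theta)=1-\theta Z/(Y+\theta)$, we get

$$\bar\rho\le(1+\theta)E\frac r{Y+\theta}+\theta\,E\frac Z{Y+\theta}+2\theta\,(mM)_{I_3}. \tag{20}$$

The last two terms are $O(\varepsilon\theta)$. Indeed, $(mM)_{I_3}\le EZ+B=O(\varepsilon)$. Also $Y+2\theta=p_1T_1+p_2T_2$, so convexity gives $E[1/(Y+2\theta)]\le1+O(\varepsilon)$, and hence

$$E\frac Z{Y+\theta}\le2E\Big[\frac{1+2\theta}{Y+2\theta}-1\Big]=O(\varepsilon).$$

For the first term on the right of (20), write

$$\frac r{Y+\theta}=\frac1{1-z+\theta}\Big(r+\frac{\zeta r}{Y+\theta}\Big).$$

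If $Y<1/2$, then $\zeta>0$ and $r<0$. Thus $\zeta r/(Y+\theta)\le2|\zeta r|$ in all cases. From (18)–(20),

$$\bar\rho\le2|Er|+O(\sqrt\varepsilon\,\bar\rho).$$

For small $\varepsilon$, this gives $|Er|\ge\bar\rho/4\ge\theta/2560$. Since $|Er|=O(\mu D)$, the ratio $D/k$ is bounded below as required. □

We finish with the norms of behavior used in [6]. Responses take values in $[0,1]$, and smaller values are better. Let $\chi_i$ be the mean response to action $i$. The limiting average response is $\chi\cdot m$, and the automaton is *expedient* if $\chi\cdot m<K^{-1}\sum_i\chi_i$.

**Theorem 4:** Let $\mathcal E$ be any applicable bound on $\|m-\pi\|$ from Theorem 2. The automaton is expedient whenever

$$\chi\cdot\pi+\big(\max_i\chi_i-\min_i\chi_i\big)\,\mathcal E<\frac1K\sum_i\chi_i .$$

If an action that minimizes $\chi_i$ also maximizes $A_i$ with margin $\Delta>0$, then

$$\chi\cdot m\le\min_i\chi_i+\frac{L(B+44K\theta)}{\Delta}.$$

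*Proof:* The first assertion follows from $\chi\cdot(m-\pi)\le(\max_i\chi_i-\min_i\chi_i)\|m-\pi\|$. For the second, let $i$ be the action in question. By (4), $\sum_{j\ne i}\pi_j=\sum_{j\ne i}J_*/g_j\le LB/\Delta$. Now apply Theorem 2(c). □

For $\sigma=0$ we may take $\mathcal E=0$, which recovers Theorem 3 of [6]. Multiplying all penalty rates by a common factor changes neither $L$ nor $\Delta$. Under the second hypothesis, the automaton therefore approaches optimality as this factor and $\theta$ tend to zero, at any relative speed.

## IV. Conclusion

The rates of a linear multiple response automaton need not be tuned to the balance condition. For all positive rates, the automaton is ergodic and its limiting mean is given by the Perron vector (3) up to an explicit error. Balance is exactly the case in which this error vanishes. For $B\le B_0$, the worst-case error has order $\min\{1,K\theta/B\}$ in general, and order $(\sigma/B)\min\{1,\theta/B\}$ when $\sigma\le B/2$.

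Two questions remain open. We have not determined the best dependence on $K$ and $L$ in Theorem 2(c), or the worst-case error for a prescribed imbalance $\sigma>B/2$.
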